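\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fm}{\mathfrak{m}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\allowdisplaybreaks

\begin{document}

\title{Bayesian nonparametric inference for coverage probabilities and distinct counts from sketched data, in near-linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coverage probabilities, such as the missing mass, measure the share of a population that a sample has seen rarely or not at all. We study them when $n$ observations have been hashed into $J$ counters. \citet{FS} found the Bayes estimators under the Pitman-Yor process prior, but outside the Dirichlet case these have been regarded as intractable. We show that, for every sketch, the estimators, all posterior moments of fixed order and the marginal likelihood can be computed to accuracy $\varepsilon$ in $J\,\mathrm{polylog}(nJ/\varepsilon)$ bit operations. This is optimal up to the logarithmic factors. The proof rests on a gamma factor hidden in the posterior distribution. We also give a large-sample approximation with a uniform error bound, which corrects a limit stated in the original paper. Finally, we prove that the estimators are consistent under fixed power-law populations of unknown exponent. For Zipf's law, the number of counters need only grow faster than $(\log n)^2$.
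\end{abstract}

{\small\noindent\textbf{\textit{Keywords:}} Bayesian nonparametrics; coverage probability; discrete stable distribution; distinct counts; missing mass; Pitman-Yor process prior; sketch.}

\section{Introduction}

\subsection{Coverage probabilities}

Since the work of \citet{Good}, statisticians have asked how much of a population consists of symbols that are rare in a sample. Let $\mathbf X_n=(X_1,\ldots,X_n)$ be drawn from a discrete distribution with masses $(p_i)_{i\ge1}$, and let $N_{i,n}$ be the frequency of symbol $i$. The coverage probability of order $r\geq0$ is
\[
\fp_{r,n}=\sum_{i\ge1}p_i\,I(N_{i,n}=r),
\]
and $\fp_{0,n}$ is the missing mass. Closely related are the number $K_n$ of distinct symbols in the sample and the number $M_{r,n}$ of symbols with frequency $r$. When the frequencies are observed, both the Bayesian nonparametric (BNP) theory \citep{LMP,FLP} and the frequentist theory under power laws \citep{OD,FN,FV} are well developed.

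\subsection{Sketched data}

Large data sets are often stored only as a sketch. Here a hash function sends each symbol to one of $J$ buckets, and only the bucket totals are kept, as in one row of the count-min sketch \citep{CM}. Other data structures are designed specifically for distinct counts \citep{HLL}, but we take the counters as given. BNP inference from such counters began with frequency queries \citep{Cai,DFP}.

\citet{FS} derived the posterior means of $\fp_{r,n}$, $K_n$ and $M_{r,n}$ given the sketch. Under the Dirichlet process (DP) prior, their Theorem~1 gives simple formulas, which fit power-law data poorly. Under the Pitman-Yor process (PYP) prior, their Theorem~2 gives ratios of sums with up to $\prod_j(c_j+1)$ terms, where the $c_j$'s are the counters. Their Monte Carlo approximation breaks down at moderate $n$. They left open efficient evaluation, asymptotics with error bounds, posterior uncertainty, the prediction of unseen symbols, and frequentist analysis.

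\citet{BFS1} extended the framework to Poisson-Kingman priors. They obtained integral formulas involving derivatives of order $c_j$ and, under the PYP prior, an iterated large-count limit for frequency queries. \citet{BFS2} describe exact evaluation beyond the DP as infeasible in realistic settings, and replace the Bayes estimator by a smoothed one. The sketch also follows the Pitman-Yor multinomial model of \citet{LPR}, whose latent variable makes the buckets conditionally independent. That device, or a direct convolution, reduces the cost to a polynomial in $n$, through tables of generalized factorial coefficients. Such a cost is still exponential in the number of digits of a counter.

\subsection{Our contributions}

Our main result, Theorem~\ref{thm:alg}, strengthens Theorem~2 of \citet{FS} in two ways. It covers all posterior moments of fixed order, rather than the means alone. It also evaluates them, with guaranteed accuracy, in time near-linear in $J$ and polylogarithmic in $n$. No assumption is made on the counters. The starting point is Theorem~\ref{thm:gamma}, a factorization of the posterior distribution, which also bounds the posterior uncertainty from below.

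Two further results describe the behaviour of the estimators. Theorem~\ref{thm:asym} approximates them with relative error $O(1/\min_jc_j)$ for fixed $J$, and shows that the limit for balanced sketches in \citet{FS} needs correction. Theorem~\ref{thm:freq} gives rates of convergence when the data come from a fixed power-law population, with the discount parameter either known or estimated from the sketch.

\subsection{Organization of the paper}

Section~\ref{sec:review} recalls the model and its latent variable. Section~\ref{sec:main} states the results, and Section~\ref{sec:disc} discusses their limitations. Appendix~\ref{app:stable} collects properties of the discrete stable distribution, and Appendix~\ref{app:proofs} contains the proofs.

\section{Review of BNP estimation from sketched data}\label{sec:review}

\subsection{A BNP model under the PYP prior}

Fix $\alpha\in(0,1)$ and $\theta>-\alpha$, and put $\beta=1-\alpha$. The model of \citet{FS} is
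\begin{equation}\label{eq:model}
C_j=\sum_{i=1}^nI(h(X_i)=j),\qquad X_1,\ldots,X_n\mid P\overset{\rm iid}{\sim}P,\qquad P\sim\mathrm{PYP}(\alpha,\theta).
\end{equation}
As in that paper, $h$ is independent of $P$, and each of its $J$ buckets has mass $1/J$ under the non-atomic base measure. Thus the distinct symbols receive independent uniform buckets. We observe $\mathbf C_n=(C_1,\ldots,C_J)=\bc$. A subscript $\bc$ denotes conditioning on this event, and $J_+$ is the number of nonzero entries of $\bc$. The estimators of interest are
\[
\tilde\fp_{r,n}=\E_\bc[\fp_{r,n}],\qquad \tilde\fk_n=\E_\bc[K_n],\qquad \tilde\fm_{r,n}=\E_\bc[M_{r,n}].
\]

Rising and falling factorials are written $(x)_{(m)}$ and $(x)_{[m]}$, and $G_a$ is a gamma variable with shape $a$ and unit rate. A partition of $\{1,\ldots,n\}$ with block sizes $n_1,\ldots,n_k$ has probability
\begin{equation}\label{eq:eppf}
\frac{\alpha^{k-1}\Gamma(\theta/\alpha+k)}{\Gamma(\theta/\alpha+1)(\theta+1)_{(n-1)}}\prod_{i=1}^k(1-\alpha)_{(n_i-1)};
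\end{equation}
see \citet[Theorem 3.2]{Pit06}. By \citet[Corollary 20]{Pit96},
\begin{equation}\label{eq:dir}
(\fp_{0,n},\ldots,\fp_{n,n})\mid\mathbf X_n\sim\mathrm{Dirichlet}\big(\theta+\alpha K_n,(1-\alpha)M_{1,n},\ldots,(n-\alpha)M_{n,n}\big),
\end{equation}
where a zero parameter gives a zero coordinate.

Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $(\alpha,\theta)$, uniformly on compact sets, and on any quantity declared fixed. The letter $A$ denotes such a constant, which may change from line to line.

\subsection{A latent variable for the sketch}

Let
\[
b_r=\frac{\alpha(1-\alpha)_{(r-1)}}{r!}\quad(r\ge1),\qquad \bar b_r=\sum_{l>r}b_l=\frac{(1-\alpha)_{(r)}}{r!}\asymp(1+r)^{-\alpha}\quad(r\ge0).
\]
If the $Y_r$'s are independent Poisson variables with means $tb_r$, then $\sum_rrY_r$ has the discrete stable distribution $q_t$ of \citet{SvH}, defined by
\begin{equation}\label{eq:pgf}
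\sum_{c\ge0}q_t(c)z^c=\exp\{-t(1-z)^\alpha\}.
\end{equation}
Set $q_t(c)=0$ for $c<0$. We have $q_t(0)=e^{-t}$, and for $c\ge1$ the function $e^tq_t(c)$ is a positive combination of $t,\ldots,t^c$. Hence
\[
\mathcal I_s(\bc)=\int_0^\infty t^{s-1}\prod_{j=1}^Jq_t(c_j)\dd t
\]
is finite for $s>-J_+$.

Introduce a variable $T$ such that, given $(P,h,\mathbf X_n)$, the product $JT$ is distributed as $G_{\theta/\alpha+K_n}$. Let $M_{r,n,j}$ count the symbols of frequency $r$ in bucket $j$. The next proposition restates a known augmentation in our setting; see \citet{JLP}, \citet{James} and especially \citet{LPR}.

\begin{proposition}\label{prop:latent}
Under \eqref{eq:model},
\begin{equation}\label{eq:lik}
\Pr[\mathbf C_n=\bc]=\frac{n!\,J^{\theta/\alpha}\,\mathcal I_{\theta/\alpha}(\bc)}{\alpha\Gamma(\theta/\alpha+1)(\theta+1)_{(n-1)}},
\end{equation}
and the posterior density of $T$ is proportional to $t^{\theta/\alpha-1}\prod_jq_t(c_j)$. Given $T=t$ and the sketch, the vectors $(M_{r,n,j})_{r\ge1}$ are independent. The $j$-th has the law of $(Y_r)_{r\geq1}$ conditioned on $\sum_rrY_r=c_j$. In particular,
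\begin{equation}\label{eq:fact}
\E_\bc\Big[\prod_r(M_{r,n,j})_{[l_r]}\,\Big|\,T=t\Big]=\frac{q_t(c_j-\sum_rrl_r)}{q_t(c_j)}\prod_r(tb_r)^{l_r}.
\end{equation}
\end{proposition}

See Appendix~\ref{app:latent} for the proof. Together with \eqref{eq:dir}, this describes the joint posterior distribution of all the targets. With $\mathbf e_j$ the $j$-th unit vector and $r\ge1$, the estimators become
\begin{equation}\label{eq:est}
\begin{aligned}
\tilde\fk_n+\frac\theta\alpha&=\frac{\theta+n}{\alpha}\,\tilde\fp_{0,n}=J\,\E_\bc[T]=J\,\frac{\mathcal I_{\theta/\alpha+1}(\bc)}{\mathcal I_{\theta/\alpha}(\bc)},\\
\tilde\fm_{r,n}&=\frac{\theta+n}{r-\alpha}\,\tilde\fp_{r,n}=b_r\sum_{j=1}^J\frac{\mathcal I_{\theta/\alpha+1}(\bc-r\mathbf e_j)}{\mathcal I_{\theta/\alpha}(\bc)}.
\end{aligned}
\end{equation}
Given $\mathbf X_n$, the expected number of new symbols in $m$ further draws is
\[
\Big(K_n+\frac\theta\alpha\Big)\Big\{\frac{(\theta+n+\alpha)_{(m)}}{(\theta+n)_{(m)}}-1\Big\};
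\]
see \citet{FLMP}. Replacing $K_n$ by $\tilde\fk_n$ gives its expectation given the sketch, so unseen symbols need no separate computation.

\section{BNP inference from sketched data under the PYP prior}\label{sec:main}

\subsection{A gamma factorization of the posterior distribution}

Formula \eqref{eq:est} is not yet an efficient algorithm, since its integrands contain polynomials of degree up to $n$. The following theorem shows that their smoothness on the logarithmic scale depends on the sketch only through $J_+$.

\begin{theorem}\label{thm:gamma}
Let $\bc\in\mathbb N_0^J$, $s>-J_+$ and $a=J_++\beta s$. A random variable with density proportional to $t^{s-1}\prod_jq_t(c_j)$ is distributed as $G_a^\beta Z$, for some positive $Z$ independent of $G_a$. Moreover, for all $\lambda>0$ and $0<\tau\le\pi\beta/\sqrt{\lambda(a+\lambda)}$,
\begin{equation}\label{eq:trap}
\Bigg|\frac{\tau}{\mathcal I_s(\bc)}\sum_{m\in\mathbb Z}e^{sm\tau}\prod_{j=1}^Jq_{e^{m\tau}}(c_j)-1\Bigg|\le\frac1{\sinh\lambda}.
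\end{equation}
\end{theorem}

See Appendix~\ref{app:gamma} for the proof. As an illustration, take $\alpha=1/2$, $\theta=100$, $J=4096$ and $\lambda=15$. The mesh $\tau=0.006$ then gives every integral in \eqref{eq:est} with relative error below $10^{-6}$, whatever the sample size and the counters. The factorization also has statistical consequences.

\begin{proposition}\label{prop:uq}
For every sketch, $\Var_\bc(\fp_{0,n})\gtrsim\tilde\fp_{0,n}^2/J_+$ and
\[
\sup_{x}\Big|{\Pr}_\bc[\fp_{0,n}\le x]-{\Pr}_\bc\Big[\frac{\alpha JT}{\theta+n}\le x\Big]\Big|\lesssim\Big(\E_\bc\Big[\frac{J_+}{1+JT}\Big]\Big)^{1/3}.
\]
\end{proposition}

See Appendix~\ref{app:uq} for the proof. By the first bound, no sketch gives a relative posterior standard deviation of smaller order than $J^{-1/2}$. By the second, credible intervals for the missing mass can be read from the density of $T$ when the symbols greatly outnumber the buckets.

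\subsection{Evaluation of posterior moments in near-linear time}

An \emph{operation} means an arithmetic operation or an evaluation of $\exp$, $\log$, $\log\Gamma$ or $\psi=(\log\Gamma)'$, the last two in the right half-plane. The bit cost of each is polynomial in the working precision \citep[Chapter 4]{BZ}. We assume that $\alpha$ and $\theta$ are available to that precision.

\begin{theorem}\label{thm:alg}
Fix $\alpha\in(0,1)$, $\theta>-\alpha$ and an integer $d\ge1$. For $\varepsilon\in(0,1/2)$, put $B=\log(2nJ/\varepsilon)$. There is a deterministic algorithm which, for every sketch $\bc$, uses $O(JB^4)$ operations on numbers of $O(B)$ bits and returns
\begin{itemize}
\item[i)] the marginal likelihood $\Pr[\mathbf C_n=\bc]$, with relative error at most $\varepsilon$;
\item[ii)] the posterior mean of any given monomial of degree at most $d$ in $K_n$, $(M_{r,n})_{1\le r\le n}$ and $(\fp_{r,n})_{0\le r\le n}$, with absolute error at most $\varepsilon$.
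\end{itemize}
\end{theorem}

See Appendix~\ref{app:alg} for the proof. The case $d=1$ gives each estimator in Theorem~2 of \citet{FS}, uniformly in $r$. The case $d=2$ gives posterior variances and covariances. Since $\tilde\fk_n\ge1$ and $\tilde\fp_{0,n}\ge(\theta+\alpha)/(\theta+n)$, these two estimators are also obtained with relative error $\varepsilon$ at the same order of cost. Part i) allows values of $(\alpha,\theta)$ to be compared by their likelihood, where \citet{FS} turned to likelihood-free methods.

The linear dependence on $J$ is necessary. For $n=J\geq2$, the sketch $(1,\ldots,1)$ has $\tilde\fk_n=n$. If any two entries are changed to $2$ and $0$, then \eqref{eq:eppf} gives
\[
n-\tilde\fk_n=\frac{\beta}{\beta+\{\theta+\alpha(n-1)\}/J}\gtrsim1 .
\]
For small $\varepsilon$, a deterministic algorithm must therefore read at least $J-1$ counters.

\subsection{Large $n$ approximation of the estimators}

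Let $g$ be the Mittag-Leffler density of index $\alpha$, recalled in Appendix~\ref{app:stable}. For a sketch without empty buckets, define
\[
\fk^*(\bc)=J\,\frac{\int_0^\infty t^{\theta/\alpha+J}\prod_jg(tc_j^{-\alpha})\dd t}{\int_0^\infty t^{\theta/\alpha+J-1}\prod_jg(tc_j^{-\alpha})\dd t}.
\]

\begin{theorem}\label{thm:asym}
Fix $J\geq1$ and $r\ge0$. As $c_*=\min_jc_j\to\infty$, uniformly in the other counters,
\[
\tilde\fp_{r,n}=\frac{\alpha\bar b_r\,\fk^*(\bc)}{\theta+n}\{1+O(c_*^{-1})\},\qquad \tilde\fk_n+\frac\theta\alpha=\fk^*(\bc)\{1+O(c_*^{-1})\}.
\]
In particular, if $c_j=n/J$ for all $j$, then
\begin{equation}\label{eq:bal}
\lim_{n\to\infty}n^{1-\alpha}\tilde\fp_{0,n}=\alpha J^{1-\alpha}\frac{\int_0^\infty y^{\theta/\alpha+J}g(y)^J\dd y}{\int_0^\infty y^{\theta/\alpha+J-1}g(y)^J\dd y}.
\end{equation}
\end{theorem}

See Appendix~\ref{app:asym} for the proof. When $\alpha=1/2$ we have $g(y)=\pi^{-1/2}e^{-y^2/4}$, so that
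\[
\fk^*(\bc)=2J\,\frac{\Gamma(\theta+(J+1)/2)}{\Gamma(\theta+J/2)}\Big(\sum_{j=1}^J\frac1{c_j}\Big)^{-1/2}.
\]
\citet[Section 3.3]{FS} state the limit in \eqref{eq:bal} as $J^{1-\alpha}\Gamma(\theta+J\alpha-\alpha+1)/\Gamma(\theta+J\alpha)$. That is the value one obtains with $g$ in place of $g^J$. It is correct for $J=1$, but for $\alpha=1/2$ it is too large by the factor $\sqrt J$.

\subsection{Empirical Bayes estimation under a fixed power-law population}

Now let the data be independent draws from a fixed distribution satisfying
\begin{equation}\label{eq:power}
\#\{i:p_i\ge x\}=\Lambda x^{-\alpha_0}+O(x^{-\gamma\alpha_0}),\qquad0<x\le1,
\end{equation}
with $\Lambda>0$, $\alpha_0\in(0,1)$ and $\gamma\in[1/2,1)$. Zipf's law $p_i\propto i^{-1/\alpha_0}$ satisfies \eqref{eq:power} with $\gamma=1/2$. We assume that $h$ assigns independent uniform buckets to the symbols, independently of the data. The estimators are still defined by \eqref{eq:est}.

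To choose $\alpha$, we use the empirical generating function, as \citet{MBB} do for independent discrete stable data. Let $\varphi(u)=J^{-1}\sum_j(1-u)^{C_j}$, and let $\hat u$ be the largest $u\in\{1/2,1/4,\ldots\}$ with $\varphi(u)\ge1/2$. Define $\hat\alpha$ by rounding
\[
\log_2\frac{\log\varphi(\hat u)}{\log\varphi(\hat u/2)}
\]
to the nearest multiple of $J^{-1/2}$. If the result is not in $(0,1)$, set $\hat\alpha=1/2$. The rounding is Le Cam's discretization device.

\begin{theorem}\label{thm:freq}
Assume \eqref{eq:power}, fix $\theta\ge0$, and let $J\to\infty$ with $J=o(n^{\alpha_0})$. Suppose that either
\begin{itemize}
\item[i)] $\alpha=\alpha_0$ and $\epsilon_n=J^{\gamma-1}$; or
\item[ii)] $\alpha=\hat\alpha$ and $\epsilon_n=J^{\gamma-1}\log n\to0$.
\end{itemize}
Then
\[
\frac{\tilde\fp_{0,n}}{\fp_{0,n}}=1+O_P(\epsilon_n),\qquad\frac{\tilde\fk_n}{K_n}=1+O_P(\epsilon_n).
\]
For fixed $r\ge1$, both $\tilde\fp_{r,n}/\fp_{r,n}$ and $\tilde\fm_{r,n}/M_{r,n}$ equal $1+O_P(\epsilon_n+J^{1/\alpha_0}/n)$.
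\end{theorem}

See Appendix~\ref{app:freq} for the proof. Under Zipf's law, the rate in i) is $J^{-1/2}$, the order of the posterior lower bound in Proposition~\ref{prop:uq}. The data-driven estimators in ii) are then consistent once $J/(\log n)^2\to\infty$. The memory and, by Theorem~\ref{thm:alg}, the time spent on inference can thus both be polylogarithmic in $n$, although the sample contains order $n^{\alpha_0}$ distinct symbols.

\section{Discussion}\label{sec:disc}

For a single hash function, the PYP prior has the same computational order as the DP prior up to logarithmic factors, and its estimators are consistent under power laws. Our results are theoretical. We report no experiments, and we have not optimized the constants in Theorem~\ref{thm:alg} or tracked them near the boundary of the parameter space.

Three questions remain. The near-linear bound concerns moments and the likelihood, and we do not know whether it extends to exact posterior simulation. Theorem~\ref{thm:freq} uses fully random hashing, which is stronger than pairwise independence when the population is fixed. Finally, we have not shown that the factor $\log n$ in its part ii) is necessary.

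\appendix

\section{The discrete stable distribution}\label{app:stable}

The Mittag-Leffler variable $S$ has moments $\E[S^s]=\Gamma(1+s)/\Gamma(1+\alpha s)$ for $s>-1$. Its density $g$ extends to an entire function with $g(0)=1/\Gamma(\beta)$ \citep[Section 0.3]{Pit06}. The representation of \citet{Kanter} states that
\begin{equation}\label{eq:kanter}
S\overset d=(G_1/V)^\beta,\qquad V=\frac{\sin(\alpha U)^{\alpha/\beta}\sin(\beta U)}{\sin(U)^{1/\beta}},
\end{equation}
where $U$ is uniform on $(0,\pi)$ and independent of $G_1$. Hence $yg(y)=\beta^{-1}\E[y^{1/\beta}V\exp(-y^{1/\beta}V)]$. As $V$ is bounded away from zero, $g$ and its derivatives decay faster than every power, and $g(y)\gtrsim\exp(-Ay^{1/\beta})$ on $[0,\infty)$.

\begin{lemma}\label{lem:cm}
For $c\ge1$, the function $x\mapsto(c/\alpha)q_{e^x}(c)$ is the density of $\log(SG_c^\alpha)$, with $S$ and $G_c$ independent. For $c\ge0$, the function $L_c(w)=w^{-I(c>0)}q_{w^\beta}(c)$ is the Laplace transform of a positive measure on $(0,\infty)$.
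\end{lemma}

\begin{proof}
Integrate \eqref{eq:pgf} against $t^{s-1}\dd t$, with $s>0$, and compare coefficients. For $c\ge1$,
\[
\int_0^\infty t^{s-1}q_t(c)\dd t=\frac{\Gamma(s)(\alpha s)_{(c)}}{c!}=\frac\alpha c\,\frac{\Gamma(1+s)}{\Gamma(1+\alpha s)}\,\frac{\Gamma(c+\alpha s)}{\Gamma(c)}.
\]
Uniqueness of Mellin transforms proves the first claim. By \eqref{eq:kanter}, $SG_c^\alpha$ has the law of $(G_1/V_c)^\beta$, where $V_c=VG_c^{-\alpha/\beta}$ is independent of the numerator. Therefore $L_c(w)=\alpha(\beta c)^{-1}\E[V_ce^{-wV_c}]$. Finally, $L_0(w)=e^{-w^\beta}$ is the Laplace transform of a positive stable law.
\end{proof}

\begin{lemma}\label{lem:disc}
Let $w>0$ and $D\ge\log\{L_c(w/2)/L_c(w)\}$. If $u\in[w,2w]$ and $\zeta\in\mathbb C$ satisfy $|\zeta-u|\le w/\{16(1+D)\}$, then $|L_c(\zeta)/L_c(u)-1|\le1/2$.
\end{lemma}

\begin{proof}
The function $\log L_c$ is convex and decreasing, so its slope on $[3w/4,\infty)$ is at least $-4D/w$. Applying $|e^z-1|\le e^{|z|}-1$ inside the Laplace transform gives
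\[
|L_c(\zeta)-L_c(u)|\le L_c(u-|\zeta-u|)-L_c(u)\le(e^{1/4}-1)L_c(u).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:bounds}
Put $y=t(1+c)^{-\alpha}$ and $s_c(t)=t\,\partial_t\log q_t(c)$, and fix $r\ge1$.
\begin{itemize}
\item[i)] For $c\ge1$, $y\exp(-Ay^{1/\beta})\lesssim c\,q_t(c)\lesssim y(1+y)^{-3}$.
\item[ii)] For $c\ge0$, $|s_c(t)|\lesssim(1+y)^{1/\beta}$ and $|ts_c'(t)|\lesssim y(1+y)^{2/\beta}$.
\item[iii)] For $c\geq0$, $q_t(c-r)/q_t(c)\lesssim1+1/t$. If $t\ge1$, then also
\[
\Big|\frac{q_t(c-r)}{q_t(c)}-1\Big|\lesssim\frac{(1+y)^{1/\beta}}{1+c},\qquad|s_{c+1}(t)-s_c(t)|\lesssim\frac{y(1+y)^{2/\beta}}{1+c}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
For $c\le3$, parts i) and ii) follow from the polynomial form of $e^tq_t(c)$. For $c\ge4$, Lemma~\ref{lem:cm} gives $c\,q_t(c)=\alpha yg_c(y)$, where
\[
g_c(y)=\E[Rg(yR)],\qquad R=\{(1+c)/G_c\}^\alpha.
\]
Uniformly in $c$, we have $\E[R^3+R^{-2}]\lesssim1$ and $\Pr[1/2\le R\le2]\gtrsim1$. The bounds on $g$ then yield i). On $[0,1]$, the function $g_c$ is bounded below and has two bounded derivatives, which proves ii) for $y\le1$. For $y\ge1$, part i) allows $D\lesssim y^{1/\beta}$ in Lemma~\ref{lem:disc}. Cauchy's estimates for $\log\{L_c(\zeta)/L_c(w)\}$ then give ii).

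The right side of \eqref{eq:pgf} is annihilated by $(1-z)\partial_z+\alpha t\partial_t$. Also $s_c\le c-t$, by the polynomial form. Hence
\[
\frac{q_t(c)}{q_t(c+1)}=\frac{c+1}{c-\alpha s_c},\qquad c-\alpha s_c\ge\beta c+\alpha t.
\]
This ratio is bounded for $c\ge1$ and equals $1/(\alpha t)$ for $c=0$. It differs from one by $(1+\alpha s_c)/(c-\alpha s_c)$. Multiplying $r$ consecutive ratios gives the first two claims of iii), the case $c<r$ being trivial. Logarithmic differentiation gives $s_{c+1}-s_c=-\alpha ts_c'/(c-\alpha s_c)$, and hence the third.
\end{proof}

\section{Proofs}\label{app:proofs}

We use two facts about gamma variables. By Stirling's formula, for $a$ bounded away from zero, the density of $\log(G_a/a)$ at $u$ is of order
\begin{equation}\label{eq:gdens}
\sqrt a\,\exp\{-a(e^u-1-u)\}.
\end{equation}
Next, rotating the contour of Euler's integral through an angle $\phi\in[0,1]$ gives, for $a>0$ and real $\xi$,
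\begin{equation}\label{eq:gcf}
|\Gamma(a+i\xi)|/\Gamma(a)\le(\cos\phi)^{-a}e^{-\phi|\xi|}\le e^{a\phi^2-\phi|\xi|}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:latent}}\label{app:latent}

Consider an array $(m_{r,j})$ with $\sum_{r,j}rm_{r,j}=n$ and $\sum_{r,j}m_{r,j}=k$. It arises from $n!/\prod_{r,j}\{(r!)^{m_{r,j}}m_{r,j}!\}$ partitions with bucket labels. Each has probability $J^{-k}$ times \eqref{eq:eppf}. Multiply by the conditional density of $T$ and use $\sum_rb_r=1$. The joint density of the array and $T$ is
\[
\frac{n!\,J^{\theta/\alpha}\,t^{\theta/\alpha-1}}{\alpha\Gamma(\theta/\alpha+1)(\theta+1)_{(n-1)}}\prod_{j=1}^J\prod_{r\ge1}e^{-tb_r}\frac{(tb_r)^{m_{r,j}}}{m_{r,j}!}.
\]
Restricting to $\sum_rrm_{r,j}=c_j$ proves the distributional claims. Shifting $m_{r,j}$ by $l_r$ gives \eqref{eq:fact}.\qed

\subsection{Proof of Theorem~\ref{thm:gamma}}\label{app:gamma}

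Note that $a>0$. By Lemma~\ref{lem:cm}, the variable $w=t^{1/\beta}$ has density proportional to
\[
w^{a-1}\prod_jL_{c_j}(w)=\int_0^\infty w^{a-1}e^{-wv}\mu(\mathrm dv),
\]
where $\mu$ is a convolution of positive measures. This is a mixture of gamma densities with the common shape $a$, which proves the factorization.

The normalized sum in \eqref{eq:trap} is therefore an average over $z$ of $\tau\sum_mf_a(m\tau-z)$, where $f_a$ is the density of $\beta\log G_a$. We bound its error by Poisson summation, as is usual for the trapezoidal rule \citep{TW}. By \eqref{eq:gcf} with $\phi=\sqrt{\lambda/(a+\lambda)}$,
\[
\Big|\tau\sum_mf_a(m\tau-z)-1\Big|\le2\sum_{m\ge1}\frac{|\Gamma(a+2\pi i\beta m/\tau)|}{\Gamma(a)}\le2e^\lambda\sum_{m\ge1}e^{-2\lambda m}=\frac1{\sinh\lambda}.
\]
This completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:uq}}\label{app:uq}

Put $N=\theta+n$, $Q=\theta/\alpha+K_n$ and $a=J_++\beta\theta/\alpha\asymp J_+$. Given $\mathbf X_n$, the missing mass is $\mathrm{Beta}(\alpha Q,N-\alpha Q)$, so
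\[
N(N+1)\E_\bc[\fp_{0,n}^2]=\E_\bc[\alpha Q(\alpha Q+1)]\ge\alpha^2\E_\bc[(JT)^2].
\]
Theorem~\ref{thm:gamma} and $\psi'(x)\ge1/x$ give
\[
\frac{\E_\bc[T^2]}{(\E_\bc[T])^2}\ge\frac{\Gamma(a)\Gamma(a+2\beta)}{\Gamma(a+\beta)^2}\ge1+\frac{\beta^2}{a+2\beta}.
\]
Thus $v=\Var_\bc(\fp_{0,n})/\tilde\fp_{0,n}^2$ satisfies $v+1/(N+1)\gtrsim1/a$. Since $N-\alpha Q\ge\beta n$, averaging the beta variance gives $v\gtrsim1/(N+1)$. The two inequalities imply $v\gtrsim1/a$.

Given $\mathbf X_n$, both $N\fp_{0,n}/(\alpha Q)$ and $JT/Q$ have mean one and variance $O(1/Q)$. By Jensen's inequality, $\E_\bc[1/Q]\lesssim m:=\E_\bc[1/(1+JT)]$. So, for $0<\delta\le1$, the logarithms of $\fp_{0,n}$ and $\alpha JT/N$ differ by more than $\delta$ with posterior probability $O(m/\delta^2)$. By Theorem~\ref{thm:gamma} and \eqref{eq:gdens}, the posterior density of $\log T$ is $O(\sqrt{J_+})$. The two distribution functions therefore differ by $O(m/\delta^2+\delta\sqrt{J_+})$. Take $\delta^3=m/\sqrt{J_+}$.\qed

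\subsection{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

We first evaluate a single factor. The method combines exponential tilting with Fourier-series inversion, for which see \citet{AW}. The gamma factor makes the error bound uniform.

\begin{lemma}\label{lem:eval}
Let $B\ge1$, $\log(1+c)\le B$ and $|x|\le B$. Then $\log q_{e^x}(c)$ can be computed within $e^{-B}$ by $O(B^2)$ operations on numbers of $O(B)$ bits.
\end{lemma}

\begin{proof}
The case $c=0$ is trivial. For $c\ge1$, put
\[
\Phi(s)=\log\frac{\Gamma(1+s)\Gamma(c+\alpha s)}{\Gamma(1+\alpha s)\Gamma(c)}=\log\Gamma(1+s)+\sum_{l=1}^{c-1}\log\Big(1+\frac{\alpha s}l\Big).
\]
The first expression costs $O(1)$ operations. The second shows that $\Phi'(\sigma)\ge\log\sigma$ and $\Phi''(\sigma)\le1/\sigma$ for $\sigma>0$. By Lemma~\ref{lem:cm},
\[
f_\sigma(u)=(c/\alpha)\,q_{e^u}(c)\,e^{\sigma u-\Phi(\sigma)}
\]
is a density with mean $\Phi'(\sigma)$ and variance $\Phi''(\sigma)$. By Theorem~\ref{thm:gamma} with $J=1$, it is the density of $\beta\log G_a+\log Z$, where $a=1+\beta\sigma$. Hence $\Var(\log Z)\le1/\sigma$, and $f_\sigma\lesssim\sqrt\sigma$ for $\sigma\ge1/2$.

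Take $\sigma=1$ if $x\le\Phi'(1)$, noting that $\Phi'(1)=O(B)$. Otherwise, $O(B)$ bisection steps give $\sigma\in[1,e^B]$ with $|x-\Phi'(\sigma)|\lesssim\sigma^{-1/2}$. With probability at least $3/4$, the variable $\log Z$ is within $2\sigma^{-1/2}$ of its mean. Recall that $\psi(a)=\log a+O(1/a)$. On that event, $(x-\log Z)/\beta-\log a$ lies in $[-AB,A]$ in the first case and is $O(a^{-1/2})$ in the second. So \eqref{eq:gdens} gives
\begin{equation}\label{eq:low}
f_\sigma(x)\ge e^{-AB}.
\end{equation}

For $v=\pm\sqrt\sigma/2$ we have $\Phi(\sigma+v)-\Phi(\sigma)-v\Phi'(\sigma)\le1/4$. The identity $f_\sigma(u)=f_{\sigma+v}(u)e^{\Phi(\sigma+v)-\Phi(\sigma)-vu}$ then yields
\begin{equation}\label{eq:tail}
f_\sigma(u)\lesssim\sqrt\sigma\exp\{-\sqrt\sigma\,|u-\Phi'(\sigma)|/2\}.
\end{equation}
Let $\Delta=A_1B/\sqrt\sigma$, with $A_1$ a large constant, and let $\xi_m=2\pi m/\Delta$. Poisson summation gives
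\[
\sum_{m\in\mathbb Z}f_\sigma(x+m\Delta)=\frac1\Delta\sum_{m\in\mathbb Z}\exp\{\Phi(\sigma+i\xi_m)-\Phi(\sigma)-i\xi_mx\}.
\]
By \eqref{eq:tail}, the terms with $m\ne0$ on the left total at most $e^{(A-A_1/2)B}$. By the factorization and \eqref{eq:gcf} with $\phi=a^{-1/2}$, the $m$-th exponential on the right has modulus at most $\exp(1-\beta|\xi_m|/\sqrt a)$. Since $|\xi_m|/\sqrt a\asymp|m|/B$, keeping $O(B^2)$ terms gives a truncation error of the same size. In view of \eqref{eq:low}, this determines $f_\sigma(x)$ with relative error $e^{-B}/4$. The exponentials have modulus at most one and their arguments have size $e^{O(B)}$, so $O(B)$ bits suffice.
\end{proof}

Evaluating every factor at every node of \eqref{eq:trap} would cost order $J^{3/2}$. We avoid this by interpolating each bucket on a grid adapted to it. Below, \emph{negligible} means at most $e^{-A_2B}$, where the constant $A_2$ can be made as large as desired.

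\medskip\noindent\emph{Step 1: reduction to a sum.}
By \eqref{eq:dir}, the conditional mean of the monomial given $\mathbf X_n$ is a polynomial of degree at most $d$ in $K_n$ and at most $d$ of the $M_{r,n}$'s. Also $(\theta/\alpha+K_n)_{(v)}=\E[(JT)^v\mid\mathbf X_n,h]$. The required moment is thus a combination, with coefficients of size $e^{O(B)}$, of $O(1)$ quantities $\E_\bc[H(T)]$, where
\[
H(t)=t^v\,\E_\bc\Big[\prod_r(M_{r,n})_{[l_r]}\,\Big|\,T=t\Big],\qquad v+\sum_rl_r\le d.
\]
Here $0\le H(t)\le n^dt^v$. By \eqref{eq:fact} and Vandermonde's identity, $H(t)\prod_jq_t(c_j)$ is a nonnegative combination of functions $t^{v+\sum_rl_r}\prod_jq_t(c_j')$. Apply \eqref{eq:trap} to each, with $\lambda\asymp B$ and the common mesh $\tau\asymp\{B(J+B)\}^{-1/2}$. The relative error is negligible. It remains to compute
\begin{equation}\label{eq:sum}
\tau\sum_{x\in\tau\mathbb Z}H(e^x)\,e^{\theta x/\alpha}\prod_jq_{e^x}(c_j)
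\end{equation}
up to a negligible multiple of $\mathcal I_{\theta/\alpha}(\bc)$. The choice $H=1$ gives that integral itself, and hence \eqref{eq:lik}.

\medskip\noindent\emph{Step 2: truncation.}
Let $f$ be the posterior density of $\log T$. It is a mixture of the densities of $\log(G_{\theta/\alpha+k}/J)$ over $1\le k\le n$. Multiplying such a density by $e^{ux}$ shifts its shape by $u$, up to a factor $e^{O(B)}$. Taking $u=d+1$ and $u=-(\theta/\alpha+1)/2$ and using \eqref{eq:gdens}, we get
\[
(1+e^{dx})f(x)\le\exp(AB-|x|/A).
\]
We may therefore restrict \eqref{eq:sum} to a range $|x|\le O(B)$.

Put $w=e^{x/\beta}$ and $\mathcal L=\prod_jL_{c_j}$. Cover the range by $O(B)$ intervals $[w_i,2w_i]$, $i\ge1$, where $w_i=2^iw_0$. On this range $f\propto w^{J_++\beta\theta/\alpha}\mathcal L(w)$, and the first factor varies by at most $e^{O(JB)}$. Moreover, $\mathcal L$ is decreasing and $f\le e^{O(B)}$ at $w_0$. So, for a large constant $A_3$, the intervals with
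\[
\log\{\mathcal L(w_0)/\mathcal L(w_i)\}>A_3JB
\]
contribute negligibly, and we discard them. For the others, put $D_{ij}=\log\{L_{c_j}(w_{i-1})/L_{c_j}(w_i)\}\ge0$. These numbers telescope in $i$, so
\begin{equation}\label{eq:budget}
\sum_{i\text{ retained}}\ \sum_{j=1}^J(1+D_{ij})=O(JB).
\end{equation}
This step takes $O(JB)$ calls to Lemma~\ref{lem:eval}. An error of $O(1)$ in the threshold is harmless.

\medskip\noindent\emph{Step 3: analytic continuation.}
Give each retained pair $(i,j)$ an integer level $\ell$ with $1+D_{ij}\le2^\ell\le4(1+D_{ij})$. At level $\ell$, cut $[w_i,2w_i]$ into $2^{\ell+6}$ equal pieces. Lemma~\ref{lem:disc} applies on the disc centred at the midpoint of a piece, with radius four times its length. Thus $\log L_{c_j}$ is analytic on that disc. It is bounded there by $e^{O(B)}$, because $q_t(0)=e^{-t}$ and $tb_ce^{-t}\le q_t(c)\le1$ for $c\ge1$.

A nonzero factorial moment \eqref{eq:fact} of order at most $d$ is a constant times a bounded power of $w$ times a ratio $L_{c'}(w)/L_{c_j}(w)$. On the disc,
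\[
|L_{c'}(\zeta)|\le L_{c'}(\operatorname{Re}\zeta),\qquad|L_{c_j}(\zeta)|\ge L_{c_j}(\operatorname{Re}\zeta)/3.
\]
The moment is at most $n^d$ on the positive axis, so it is analytic and $O(n^d)$ on the disc. The conditional joint cumulants of order at most $d$ of bucket $j$ are polynomials in such moments. They are therefore analytic and bounded by $e^{O(B)}$.

For a function analytic and bounded by $M$ on such a disc, interpolation at $m$ Chebyshev points of the piece has error $O(M2^{-m})$ \citep[Theorem 8.2]{Tref}. Hence $O(B)$ points per piece give negligible error for all these functions.

\medskip\noindent\emph{Step 4: summation and cost.}
For each $i$ and each level, add the values of $\log L_{c_j}$ at the Chebyshev points over the buckets of that level, and interpolate the sum. Do the same for the $O(1)$ cumulants needed for $H$. By \eqref{eq:budget}, this takes $O(JB^2)$ calls to Lemma~\ref{lem:eval}, and $O(JB^4)$ operations in total.

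At each retained node of \eqref{eq:sum}, add the interpolants over the $O(B)$ levels. This gives $\log\mathcal L$ with negligible error. Cumulants add over the conditionally independent buckets, so it also gives $H$ with negligible error. There are $O(B/\tau)$ nodes, each costing $O(B^2)$ operations, and $B^3/\tau=O(JB^4)$.

Finally, subtract the largest computed value of $\log\{e^{\theta x/\alpha}\prod_jq_{e^x}(c_j)\}$ before exponentiating, and return the likelihood through its logarithm. All stored numbers then have size $e^{O(B)}$ and need absolute accuracy $e^{-O(B)}$. Interpolation and summation amplify rounding errors by at most $e^{O(B)}$. Hence $O(B)$ bits suffice.\qed

\subsection{Proof of Theorem~\ref{thm:asym}}\label{app:asym}

Fix $m>\theta/\alpha+J+1$. For large $c$, put $y=tc^{-\alpha}$ and $R=(c/G_{c-r})^\alpha$. Lemma~\ref{lem:cm} gives $(c-r)q_t(c-r)=\alpha y\,\E[Rg(yR)]$. The derivative of $u\mapsto ug(yu)$ at $u=1$ is $O((1+y)^{-m})$, and its second derivative at $u$ is $O((1+u^{-m-1})(1+y)^{-m})$. The moments of the gamma distribution give
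\[
\E[R-1]=O(1/c),\qquad\E[(R-1)^2(1+R^{-m-1})]=O(1/c).
\]
By Taylor's theorem, uniformly in $t>0$,
\[
q_t(c-r)=\alpha tc^{-1-\alpha}\big\{g(y)+O\big(c^{-1}(1+y)^{-m}\big)\big\}.
\]
This includes $r=0$. So, if $\bc'$ is $\bc$ or any $\bc-r\mathbf e_j$,
\[
\prod_jq_t(c_j')=\frac{(\alpha t)^J}{\prod_jc_j^{1+\alpha}}\Big\{\prod_jg(tc_j^{-\alpha})+O\big(c_*^{-1}(1+tc_*^{-\alpha})^{-m}\big)\Big\}.
\]
The product of the $g$'s is bounded below for $t\le c_*^\alpha$. After integration against $t^{s-1}$, with $s\in\{\theta/\alpha,\theta/\alpha+1\}$, the remainder is therefore $O(1/c_*)$ times the main term. Substitute in \eqref{eq:est} and use $(r-\alpha)b_r=\alpha\bar b_r$ for $r\geq1$. The change of variable $t=(n/J)^\alpha y$ gives \eqref{eq:bal}.\qed

\subsection{Proof of Theorem~\ref{thm:freq}}\label{app:freq}

Write $\bar b_r(\alpha)$ to show the dependence on $\alpha$, and put
\[
\eta=J^{\gamma-1},\qquad\kappa=\frac{\Lambda\Gamma(1-\alpha_0)\,n!}{\Gamma(n+1-\alpha_0)}\asymp n^{\alpha_0},\qquad\rho=(\kappa/J)^{1/\alpha_0},\qquad\kappa_r=\kappa\,\bar b_r(\alpha_0).
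\]
Then $\eta\to0$, $J\eta^2\ge1$, $\rho\to\infty$ and $\kappa_r\asymp J\{\rho/(1+r)\}^{\alpha_0}$. \emph{With high probability} means with probability at least $1-\delta$ for large $n$. Here $\delta>0$ is arbitrary, and constants may depend on it and on the population.

\medskip\noindent\emph{Step 1: the sample.}
Let $\bar M_r$ be the number of symbols with frequency greater than $r$. For $r<n$, its mean is the expectation of the left side of \eqref{eq:power} at a $\mathrm{Beta}(r+1,n-r)$ point. Thus $\E[\bar M_r]=\kappa_r+O(\kappa_r^\gamma)$. Increasing functions of different multinomial coordinates have nonpositive covariance \citep{JP}, so $\Var(\bar M_r)\le\E[\bar M_r]$. For $r\ge n$ we have $\bar M_r=0$ and $\kappa_r\lesssim1$. Hence
\begin{equation}\label{eq:counts}
\E[(\bar M_r-\kappa_r)^2]\lesssim\kappa_r^{2\gamma}\qquad\text{for all }r\ge0.
\end{equation}
For fixed $r$, we have $\E[\fp_{r,n}]=(r+1)\E[M_{r+1,n+1}]/(n+1)$. The same covariance inequality gives
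\[
\Var\Big(\sum_{l\le r}\fp_{l,n}\Big)\le\sum_ip_i^2\Pr[N_{i,n}\le r]\lesssim\frac{\E[K_{n+2}]}{n^2}\lesssim\frac\kappa{n^2}.
\]
Consequently, up to factors $1+O_P(\eta)$,
\begin{equation}\label{eq:targets}
K_n,\quad M_{r,n},\quad\fp_{r,n}\qquad\text{equal}\qquad\kappa,\quad\kappa_{r-1}-\kappa_r,\quad\alpha_0\kappa_r/n.
\end{equation}

Let $\mathcal A$ consist of $\alpha_0$ and the multiples of $J^{-1/2}$ within $A_0\eta$ of it, where $A_0$ is a constant chosen in Step 3. Define $\omega_r=\rho^{-1}(1+r/\rho)^{-1-\alpha_0/2}$. Uniformly for $u$ in compact subsets of $[0,1)$,
\[
\sum_{r\ge0}\Big(\frac\rho{1+r}\Big)^u\Big(1+\Big|\log\frac\rho{1+r}\Big|\Big)\omega_r\lesssim1.
\]
Also $\partial_\alpha\log\{\rho^\alpha\bar b_r(\alpha)\}=\log\{\rho/(1+r)\}+O(1)$. By \eqref{eq:counts} and Markov's inequality, with high probability
\begin{equation}\label{eq:discrep}
\max_{\alpha\in\mathcal A}\sum_{r\ge0}\Big|\frac{\bar M_r}J-\rho^\alpha\bar b_r(\alpha)\Big|\,\omega_r\lesssim\eta,\qquad\text{and so}\qquad\sum_{r\ge0}\bar M_r\omega_r\lesssim J.
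\end{equation}
By Chebyshev's inequality and a geometric sum, with probability $1-O(\eta^2)$,
\begin{equation}\label{eq:dyadic}
\bar M_{2^l-1}\ge\kappa_{2^l-1}/2\qquad\text{whenever }1\le2^l\le2\rho.
\end{equation}

\medskip\noindent\emph{Step 2: comparison with the discrete stable law.}
In this step we condition on a sample satisfying \eqref{eq:discrep} and \eqref{eq:dyadic}, with positive frequencies $(n_i)$. Take $\alpha\in\mathcal A$, and let $Z$ have law $q_{\rho^\alpha}$ with index $\alpha$. Put $z(c)=\rho/(1+c)$ and $m=3/(1-\alpha_0)$. Call $F:\mathbb N_0\to\mathbb R$ \emph{regular} if
\[
|F(c+1)-F(c)|\lesssim\rho^{-1}\{z(c)^{1+\alpha_0/2}+z(c)^m\}.
\]
Such a function is bounded for each $n$. We claim that
\begin{equation}\label{eq:compare}
|\E F(C_1)-\E F(Z)|\lesssim\eta,\qquad\Var\Big(\frac1J\sum_jF(C_j)\Big)\lesssim\frac1J.
\end{equation}

For $\lambda\in[0,1]$, let $W_\lambda=\sum_in_i\chi_i+Z_\lambda$. Here the $\chi_i$'s are Bernoulli$(\lambda/J)$, the variable $Z_\lambda$ has law $q_{(1-\lambda)\rho^\alpha}$, and all are independent. Thus $W_0$ has the law of $Z$ and $W_1$ that of $C_1$. Let $W_\lambda^{(i)}=W_\lambda-n_i\chi_i$, and let $W$ denote any $W_\lambda$ or $W_\lambda^{(i)}$.

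For $1/\rho\le v\le1$, use \eqref{eq:dyadic} with $1/v\le2^l<2/v$ to get $\sum_i(1-e^{-vn_i})\gtrsim J(\rho v)^{\alpha_0}$. It follows that, for all $v>0$,
\[
\E[e^{-vW}]\lesssim\exp\{-(\rho\min(v,1))^{\alpha_0/2}/A\}.
\]
Integration against $\rho^{2m}v^{2m-1}e^{-v}\dd v$ gives
\begin{equation}\label{eq:neg}
\E[z(W)^{2m}]\lesssim1.
\end{equation}
Since $z(W+r)\le\{1+z(W)\}/(1+r/\rho)$, every regular $F$ satisfies
\begin{equation}\label{eq:incr}
\|F(W+r+1)-F(W+r)\|_{L^2}\lesssim\omega_r.
\end{equation}
The derivative of $\E F(W_\lambda)$ in $\lambda$ is
\[
\frac1J\sum_i\E[F(W_\lambda^{(i)}+n_i)-F(W_\lambda^{(i)})]-\rho^\alpha\sum_{r\ge1}b_r\,\E[F(W_\lambda+r)-F(W_\lambda)].
\]
By \eqref{eq:incr}, replacing $W_\lambda^{(i)}$ with $W_\lambda$ changes the $i$-th expectation by $O(J^{-1}\sum_{r<n_i}\omega_r)$. The total change in the derivative is $O(J^{-2}\sum_r\bar M_r\omega_r)=O(1/J)$. After the replacement, telescoping turns the expression into
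\[
\sum_{r\ge0}\Big(\frac{\bar M_r}J-\rho^\alpha\bar b_r(\alpha)\Big)\E[F(W_\lambda+r+1)-F(W_\lambda+r)],
\]
which is $O(\eta)$ by \eqref{eq:discrep}. This proves the first bound in \eqref{eq:compare}. For the second, apply the Efron-Stein inequality to the independent bucket labels, deleting one symbol at a time:
\[
\Var\Big(\sum_jF(C_j)\Big)\le\sum_i\|F(W_1^{(i)}+n_i)-F(W_1^{(i)})\|_{L^2}^2\lesssim\sum_i\Big(\sum_{r<n_i}\omega_r\Big)^2\lesssim\sum_r\bar M_r\omega_r\lesssim J.
\]

\medskip\noindent\emph{Step 3: the estimator $\hat\alpha$.}
There are $O(1)$ values $u\in\{1/2,1/4,\ldots\}$ with $(\rho u)^{\alpha_0}\in[1/8,2]$. For each, $F(c)=(1-u)^c$ is regular. So \eqref{eq:compare} with $\alpha=\alpha_0$ gives
\[
\varphi(u)=\exp\{-(\rho u)^{\alpha_0}\}+O_P(\eta).
\]
Since $\varphi$ is decreasing, $(\rho\hat u)^{\alpha_0}\in[1/4,2]$ with probability tending to one. Hence $\hat\alpha=\alpha_0+O_P(\eta)$. Choose $A_0$ so that $\hat\alpha\in\mathcal A$ with high probability.

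\medskip\noindent\emph{Step 4: tails of the likelihood.}
For $\alpha\in\mathcal A$, the posterior density of $x=\log(T/\rho^\alpha)$ is proportional to $\exp\{\theta x/\alpha+\ell_\alpha(x)\}$, where
\[
\ell_\alpha(x)=\sum_j\log\frac{q_{\rho^\alpha e^x}(C_j)}{q_{\rho^\alpha}(C_j)}.
\]
Given the sample, the expected fraction of empty buckets is at most $e^{-K_n/J}=o_P(1)$. For $A'\geq1$, the expected fraction with $C_j>A'\rho$ is at most $\sum_{r<A'\rho}\E[\bar M_r]/(JA'\rho)\lesssim(A')^{-\alpha_0}$. So, for large $A'$, with high probability at least half of the buckets satisfy $1\le C_j\le A'\rho$. By \eqref{eq:neg}, with high probability also
\begin{equation}\label{eq:avg}
\sum_jz(C_j)^m\lesssim J.
\end{equation}

Put $y_j=z(C_j)^\alpha$. By Lemma~\ref{lem:bounds} i), the ratio in $\ell_\alpha$ for a nonempty bucket is at most $Ae^x(1+e^xy_j)^{-3}\exp(Ay_j^{1/\beta})$. For an empty bucket it is at most $e^{y_j}$. Set aside factors whose product is $e^{O(J)}$ by \eqref{eq:avg}. For $x\le0$, at least half of the ratios are then bounded by $e^x$, and the rest by one. For $x\ge0$, at least half are bounded by $e^{-2x}$, and the rest by $e^x$. Thus $\ell_\alpha(x)\le J(A-|x|/2)$. So there is a constant $x_0\ge1$ with
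\begin{equation}\label{eq:far}
\ell_\alpha(x)\le-J|x|/4\qquad\text{for }|x|\ge x_0,\ \alpha\in\mathcal A.
\end{equation}

\medskip\noindent\emph{Step 5: posterior concentration.}
For $|x|\le x_0$, write
\[
\frac{\ell_\alpha(x)}J=-\mathcal K(x)+\int_0^xe_\alpha(u)\dd u,\qquad e_\alpha(u)=\frac1J\sum_js_{C_j}(\rho^\alpha e^u)-\E[s_Z(\rho^\alpha e^u)],
\]
where $\mathcal K(x)$ is the Kullback-Leibler divergence $\mathrm{KL}(q_{\rho^\alpha}\,\|\,q_{\rho^\alpha e^x})$. By Lemma~\ref{lem:bounds} ii) and \eqref{eq:neg}, $|\mathcal K''|\lesssim1$, so $\mathcal K(x)\lesssim x^2$. The function $c\mapsto(1-1/\rho)^c$ has mean $\exp(-e^x)$ under $q_{\rho^\alpha e^x}$. Pinsker's inequality therefore gives $\mathcal K(x)\gtrsim x^2$.

By Lemma~\ref{lem:bounds} iii), $c\mapsto s_c(\rho^\alpha e^u)$ is regular, uniformly in $|u|\le x_0$. Given the sample, \eqref{eq:compare} splits $e_\alpha(u)$ into a mean of size $O(\eta)$ and a centred part $e_\alpha^\circ(u)$ of variance $O(1/J)$. Put
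\[
\Xi_\alpha=\frac1\eta\int_{|v|\le x_0/\eta}|e_\alpha^\circ(\eta v)|(1+|v|)^{-3/2}\dd v.
\]
Then $\E[\Xi_\alpha^2]\lesssim1/(J\eta^2)$. Since $|\mathcal A|\lesssim\eta\sqrt J\le J\eta^2$, with high probability $\max_{\mathcal A}\Xi_\alpha\lesssim1$. On that event, $|\int_0^{\eta v}e_\alpha|\lesssim\eta^2(1+|v|)^{3/2}$ for all $\alpha\in\mathcal A$. Hence
\[
\ell_\alpha(\eta v)\ge-AJ\eta^2\quad(|v|\le1),\qquad\ell_\alpha(\eta v)\le J\eta^2(A-v^2/A)\quad(|v|\le x_0/\eta).
\]
Because $J\eta^2\ge1$, the posterior density of $v=x/\eta$ is $O(e^{-v^2/(2A)})$ for $2A\le|v|\le x_0/\eta$. Because $J\eta^2=o(J)$, the bound \eqref{eq:far} makes the remaining tails exponentially small in $J$. Uniformly over $\mathcal A$, we conclude that
\begin{equation}\label{eq:conc}
\E_\bc|e^x-1|\lesssim\eta,\qquad\E_\bc[(1+e^x)I(|x|>x_0)]=o(\eta).
\end{equation}

\medskip\noindent\emph{Step 6: conclusion.}
By \eqref{eq:conc}, $J\,\E_\bc[T]=J\rho^\alpha\{1+O(\eta)\}$. For fixed $r\ge1$, Lemma~\ref{lem:bounds} iii) and \eqref{eq:avg} give
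\[
\frac1J\sum_j\frac{q_T(C_j-r)}{q_T(C_j)}=1+O(1/\rho)\qquad\text{on }|x|\le x_0,
\]
and this average is always $O(1+1/T)$. By \eqref{eq:fact} and \eqref{eq:conc}, it follows that $\tilde\fm_{r,n}=b_rJ\rho^\alpha\{1+O(\eta+1/\rho)\}$.

Now $J\rho^\alpha=\kappa\rho^{\alpha-\alpha_0}$, which is $\kappa$ in case i) and $\kappa\{1+O(\eta\log n)\}$ in case ii). Replacing $\alpha$ by $\alpha_0$ in the coefficients of \eqref{eq:est} costs a factor $1+O(\eta)$. Since $1/\rho\asymp J^{1/\alpha_0}/n$, comparison with \eqref{eq:targets} completes the proof.\qed

\end{document}
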